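# A Predictor-Corrector Infeasible-Interior-Point Method for Linear Programming with Cube-Root Dependence on the Smaller Dimension at Moderate Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a standard-form linear program with $m$ equations and $n$ variables, together with a known bound on the entries of some optimal primal-dual pair. Put $d=\min\{m,n-m\}$. We give a randomized method that, with high probability and in exact arithmetic, reduces the residuals and the duality gap of the usual infeasible starting point by a factor $\varepsilon$ using
$$O\big(((d/\varepsilon)^{1/3}+1/\varepsilon)\log^5(2n/\varepsilon)\big)$$
systems of normal equations. For $\varepsilon\ge d^{-1/2}$ this is $\tilde O((d/\varepsilon)^{1/3})$, which meets the $\tilde O(\sqrt d)$ bound of Lee and Sidford at $\varepsilon=d^{-1/2}$. With $m$ in place of $d$ and one more logarithm, the same bound holds for $(1+\varepsilon)$-approximate $l_\infty$ regression, $l_1$ regression and minimum $l_\infty$-norm solutions of linear equations. For $l_\infty$ regression with $\varepsilon\ge m^{-1/2}$, this halves the exponent of $1/\varepsilon$ in the known bound $\tilde O(m^{1/3}\varepsilon^{-2/3})$.

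**Mathematics Subject Classification:** 90C05, 90C51

**Keywords:** Linear programming, Infeasible-interior-point methods, $l_1$-norm neighborhood, Lewis weights, Regression

## 1 Introduction

The cost of an interior-point method (IPM) for linear programming (LP) is usually measured by the number of linear systems it solves. These systems have matrices $A\Theta A^\top$, where $A\in\mathbb R^{m\times n}$ is the constraint matrix and $\Theta$ is positive diagonal. The Mizuno-Todd-Ye method [1] needs $O(\sqrt n\log\varepsilon^{-1})$ of them from a centered feasible point, and Ai and Zhang [2] attained this order in a wide neighborhood. The convergence theory of infeasible starts began with Kojima, Megiddo and Mizuno [3]. Yang and Yin [4] joined these themes in a predictor-corrector infeasible IPM with an $l_1$-norm wide neighborhood, for which they state the bound $O(n\log\varepsilon^{-1})$. Self-dual embedding [5] lowers $n$ to $\sqrt n$. Lee and Sidford [6] lower it to $\tilde O(\sqrt d)$, where $d=\min\{m,n-m\}$.

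At moderate accuracy, cube roots are known for regression. Width reduction [7, 8] gives $\tilde O(n^{1/3}\mathrm{poly}(1/\varepsilon))$ systems. Ene and Vladu [9] obtained $\tilde O(n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ for $l_1$ and $l_\infty$ regression, and Carmon et al. [10] obtained $\tilde O(n^{1/3}\varepsilon^{-2/3})$ for $l_\infty$ regression. Jambulapati, Liu and Sidford [11] proved $\tilde O(m^{1/3}\varepsilon^{-2/3})$ for $l_\infty$ regression in $m$ unknowns. To our knowledge, later work [12, 13] has not improved this rate.

Affine spaces of small *codimension*, such as $\{x:Ax=b\}$, have been harder. They arise as the duals of $l_p$ regression with $p<2$. There the exponent of $m$ in [11] tends to $1/2$ as $p\to1$, because the weights required did not appear compatible with acceleration. Closing this gap is posed there as an open problem. A primal-dual LP contains one affine space of each kind.

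In this paper we meet the stopping test of [4] with $\tilde O((d/\varepsilon)^{1/3}+1/\varepsilon)$ systems (Theorem 4.2). The method is randomized, and like [4] it needs a bound on an optimal solution. We also obtain the corresponding bounds for three regression problems (Theorem 5.1). They include the endpoint $p=1$ of the question in [11] at moderate accuracy, but not its high-precision form for fixed $p>1$.

The proof rests on two observations.

1. The analysis in [4, Lemma 3.11] uses the wide neighborhood to bound a scaled displacement in the $l_1$-norm. Infeasibility of size $\nu$ lets us keep all slacks above a multiple of $\nu$, which also bounds the displacement in the $l_\infty$-norm. Together these bounds give a squared Euclidean radius of order $1/\nu$ instead of $1/\nu^2$.
2. The neighborhood can be reached by a corrector whose weights only increase. The extra weight needed to remove the dependence on $n$ can then be charged to weight that the corrector adds anyway (Lemma 3.5). This handles small codimension.

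Several tools come from elsewhere. The corrector is an alternating-direction method applied to a barrier, as in [14]. Doubling weights comes from width reduction [7]. Increasing weights inside an IPM comes from maximum-flow algorithms [15, 16], and [16] obtains a cube-root count for flows with a stronger, nonlinear oracle. Charging expensive steps to the movement of a primal-dual proximal method is used for matrix games in [17]. Our weight computations adapt [18, 19, 20]. We count linear systems only. Running-time results such as [21], whose iterations solve nonlinear equations, concern a different measure.

We use the following notation. The all-ones vector is $e$, and $e_j$ is the $j$-th unit vector. Products, quotients, powers, absolute values and inequalities of vectors are componentwise. For $w>0$ we put $\|z\|_w^2=\sum_iw_iz_i^2$. The symbol $\tilde O$ hides powers of $\log(n/\varepsilon)$. Throughout, $0<\varepsilon\le1$ and arithmetic is exact.

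## 2 Preliminary Discussions and Algorithm

### 2.1 Preliminary discussions

Let $A$ have rank $m$, with $1\le m<n$, and consider
$$(P)\ \min\{c^\top x:Ax=b,\ x\ge0\},\qquad (D)\ \max\{b^\top y:A^\top y+s=c,\ s\ge0\}.$$
Assume that some optimal triple satisfies $\|(x^*,s^*)\|_\infty\le\chi$ for a known $\chi>0$. The value $\|x^*\|_2+\|s^*\|_2$ used in [4] is such a bound. Strict feasibility is not assumed.

Let $(x_0,y_0,s_0)=(\chi e,0,\chi e)$. A triple with $x,s>0$ is an *$\varepsilon$-solution* if, for some $\theta\in[0,\varepsilon]$,
$$Ax-b=\theta(Ax_0-b),\quad A^\top y+s-c=\theta(s_0-c),\quad x^\top s\le\varepsilon x_0^\top s_0. \tag{1}$$
These conditions imply the stopping test in [4, Theorem 4.1]. In Section 4 we reduce (1) to the following problem.

**Box problem.** An affine space $\mathcal A\subseteq\mathbb R^N$ contains an unknown point $z^*$ with $\|z^*\|_\infty\le1$. Find $p\in\mathcal A$ with $\|p\|_\infty\le1+\varepsilon$.

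Let $\mathcal L$ be the direction space of $\mathcal A$. We are given a partition $I\cup J$ of the coordinates, either part possibly empty, and subspaces $V_I\subseteq\mathbb R^I$, $V_J\subseteq\mathbb R^J$ such that
$$h\in\mathcal L\Rightarrow h_I\in V_I,\qquad g\in\mathcal L^\perp\Rightarrow g_J\in V_J. \tag{2}$$
Put
$$q=\max\{1,\dim V_I+\dim V_J\},\qquad T=\lceil\log_2(64N/\varepsilon)\rceil.$$
A *solve* is a projection onto $\mathcal A$, $\mathcal L$, $V_I$ or $V_J$ in a norm $\|\cdot\|_w$.

For $w>0$ define the leverage scores
$$\sigma_i(w)=\begin{cases}w_i\max\{h_i^2:h\in V_I,\ \|h\|_{w_I}\le1\},&i\in I,\\ w_i^{-1}\max\{g_i^2:g\in V_J,\ \|g\|_{1/w_J}\le1\},&i\in J.\end{cases}$$
The scores in each block depend only on the weights in that block. The algorithm uses estimates satisfying
$$\sigma(w)\le\tilde\sigma(w)\le4\sigma(w). \tag{3}$$
These estimates are its only use of randomness. Until Section 4 we assume that (3) always holds.

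A *multiplier* is an affine function on $\mathbb R^N$ that vanishes on $\mathcal A$. The multipliers below are explicit linear combinations of computed quantities. They do not affect the iterates, and their values are needed only for $l_1$ regression.

At the infeasibility level $\nu>0$ write
$$a=1+\nu,\qquad U=a/\nu,\qquad Q=[-a,a]^N,\qquad\delta(z)=ae-|z|.$$
For a nonzero $\omega\ge0$, the *$l_1$-norm neighborhood* $\mathcal N_1(\nu,\omega)$ consists of the pairs $(u,\lambda)$, with $u\in\mathcal A$ and $\lambda$ a multiplier, such that
$$\delta(u)\ge\frac\nu4e,\qquad\Big\|\frac{\omega(z-u)}{\delta(u)}\Big\|_1\le25\|\omega\|_1+\lambda(z)\quad\text{for all }z\in Q. \tag{4}$$
This is a weighted form of a consequence of the neighborhood in [4]. Indeed, $\|(\tau\mu e-xs)^+\|_1\le\beta\tau\mu$ implies $\|x'/x\|_1\le s^\top x'/((1-\beta)\tau\mu)$ for every $x'\ge0$.

A pair $(p,D)\in\mathcal A\times\mathbb R^N$ is *prepared at level $\nu$* if $\delta(p)>0$ and, for some multiplier $\lambda$,
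$$D\ge\frac e{Na^2},\qquad\sigma(D)\le D\,\delta(p)^2,\qquad\|z-p\|_D^2\le2^{30}T^3qU+\lambda(z)\quad(z\in Q). \tag{5}$$

### 2.2 Predictor step and new scaling

The predictor lowers $\nu$. It requests $T$ points in neighborhoods at the current level, which the corrector will supply. Set $\rho_0=\nu e/4$ and $\omega_{1,i}=1/N$ for $i\in I$. For $t=1,\dots,T$:

- **P1.** Compute $\omega_{t,J}$ by Lemma 3.2, with $\rho=\rho_{t-1}$.
- **P2.** Obtain $(u_t,\lambda_t)\in\mathcal N_1(\nu,\omega_t)$. Put $\delta_t=\delta(u_t)$, $\rho_t=\rho_{t-1}+\delta_t$ and $D_t=\omega_t/\delta_t^2$.
- **P3.** Put $\omega_{t+1,i}=\tilde\sigma_i(D_t)+1/N$ for $i\in I$.

Then define
$$\hat D_i=2\sum_{t=1}^TD_{t,i}\quad(i\in I),\qquad\hat D_i=\frac1{\rho_{T,i}}\min_{1\le t\le T}\frac{\omega_{t,i}}{\rho_{t-1,i}}\quad(i\in J),$$
and return
$$\nu^+=\tfrac78\nu,\qquad p^+=\frac1T\sum_{t=1}^Tu_t,\qquad D^+=16T^2\hat D. \tag{6}$$

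### 2.3 Corrector search direction and step size

The corrector keeps $\nu$ fixed. Its input is a prepared pair $(p,D)$ and a nonzero $\omega\ge0$. Put
$$f=\tfrac14\delta(p)+\tfrac12\nu e,\qquad B=\{z:\delta(z)\ge f\}.$$
Since $\delta$ is concave and $\delta(z^*)\ge\nu e$,
$$\tfrac14z+\tfrac14p+\tfrac12z^*\in B\quad\text{for all }z\in Q. \tag{7}$$
Taking $z=p$ shows that $\mathcal A\cap B\ne\emptyset$.

In the corrector and its analysis we use the scaled coordinates $z/f$, without changing names. Vectors of $\mathcal L$ and $V_I$ are divided by $f$, and vectors of $\mathcal L^\perp$ and $V_J$ are multiplied by $f$. Weights $D$ become $Df^2$, which preserves norms and scores. The ratios in (4) are also preserved. With $\bar a=a/f$ we have
$$Q=\{z:|z|\le\bar a\},\qquad B=\{z:|z|\le\bar a-e\},$$
and every side of $B$ has length at most $4U$.

Set $w_0=512Df^2$ and $R^2=2^{39}T^3qU$. Since $f\ge\delta(p)/4$ and $f\ge\nu e/2$, condition (5) gives
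$$w_0\ge\frac e{NU^2},\qquad\sigma(w_0)\le\frac{w_0}{32},\qquad\|z-p\|_{w_0}^2\le R^2+512\lambda(z)\quad(z\in Q). \tag{8}$$
The parameters and the barrier are
$$\Omega=\|\omega\|_1,\quad\Lambda=\max\{16U,R^{2/3}\},\quad\Gamma=2+3\ln(1+NR^2),\quad H=2\Lambda\Gamma,\quad\eta=\frac{R^2}{\Omega H},$$
$$\phi(z)=-\sum_i\omega_i\ln(\bar a_i^2-z_i^2).$$

Let $[\,\cdot\,]_B$ denote componentwise clipping to $B$. Start from $z_0=[p]_B$, $g_0=0$ and $w_0$. Iteration $k=0,1,\dots$ acts on $(z,g,w)=(z_k,g_k,w_k)$ as follows.

- **C1.** Compute $\zeta=\arg\min_{\xi\in B}\{\eta\phi(\xi)+g^\top\xi+\frac12\|\xi-z\|_w^2\}$.
- **C2.** Let $u$ be the $w$-projection of $\zeta$ onto $\mathcal A$. Put $r=\zeta-u$, and choose $j$ with $|r_j|=\|r\|_\infty$.
- **C3.** Let $v$ be the $w$-projection of $u$ onto $\{\xi\in\mathcal A:|\xi_j|\le\bar a_j-1\}$.
- **C4.** With $\alpha=\Lambda/\max\{\Lambda,\|r\|_\infty\}$, put
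$$z_{k+1}=(1-\alpha)z+\alpha[v]_B,\qquad g_{k+1}=g+\tfrac\alpha2wr.$$
- **C5.** Let $E_k=\{i:|g_{k+1,i}|>\Lambda w_i\}$, and obtain $w'$ from $w$ by doubling the entries in $E_k$. Put
$$w_{k+1,i}=w_i'\quad(i\in I),\qquad w_{k+1,i}=\max\Big\{w_i',\,2\sqrt{w_i\tilde\sigma_i(w)}\Big\}\quad(i\in J).$$

Stop as soon as $\sum_k\alpha_k\ge H$, and return $\bar u=\sum_k\alpha_ku_k/\sum_k\alpha_k$ in the original coordinates.

Step C1 separates into $N$ scalar cubic equations, and C2 is one solve. In C3, either $v=u$, or $v$ is obtained by moving from $u$ along the $w$-projection of $e_j$ onto $\mathcal L$. So C3 needs at most one solve. Since $wr\in\mathcal L^\perp$, we always have $g_k\in\mathcal L^\perp$. Also $z_k\in B$.

### 2.4 Algorithmic framework

**Algorithm 1.** Let $p$ be the point of $\mathcal A$ of least Euclidean norm, and let $\nu=2\sqrt N$.

- **Step 1.** If $\nu\le\varepsilon$, return $p$.
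- **Step 2.** Perform P1-P3. On the first pass, answer every request in P2 by $(p,0)$. On later passes, answer it by running the corrector from $(p,D)$.
- **Step 3.** Replace $(\nu,p,D)$ by (6), and go to Step 1.

**Remark 1.** On the first pass $\|p\|_\infty\le\|z^*\|_2\le\sqrt N$, so $\delta(p)\ge ae/2$. Hence $|z-p|\le4\delta(p)$ on $Q$, and $(p,0)\in\mathcal N_1(\nu,\omega)$ for every $\omega$. All levels reached satisfy $\nu\ge7\varepsilon/8$. Therefore $U\le3/\varepsilon$ and $\Gamma=O(T)$.

## 3 Analysis of the Algorithm

### 3.1 Technical lemmas

For $i\in J$ put $\ell_i(w)=\sqrt{w_i\sigma_i(w)}$.

**Lemma 3.1.**

(a) *We have $0\le\sigma_i\le1$, $\sum_{i\in I}\sigma_i=\dim V_I$ and $\sum_{i\in J}\sigma_i=\dim V_J$. Also $\sigma(\kappa w)=\sigma(w)$ for scalars $\kappa>0$.*

(b) *For $i\in I$, the ratio $\sigma_i(w)/w_i$ is nonincreasing in $w$. For $i\in J$, the function $\ell_i$ is nondecreasing in $w$, and $\ell_i(\kappa w)=\sqrt\kappa\,\ell_i(w)$.*

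(c) *For any fixed $C$, an estimate satisfying (3) with probability at least $1-2^{-CT}$ costs $O(T)$ solves.*

*Proof.* The scores are the diagonal entries of the orthogonal projector $\Pi$ onto $(w_I^{1/2}V_I)\times(w_J^{-1/2}V_J)$. This gives (a). For (b), increasing $w$ shrinks the ball in the first maximum defining $\sigma$ and enlarges the ball in the second.

For (c) we follow [20]. If $\xi$ is a standard Gaussian vector, then $(\Pi\xi)_i$ is a centered Gaussian of variance $\sigma_i$. Take twice the mean of $O(T)$ independent copies of $(\Pi\xi)^2$. The chi-square tail bound and a union bound over $i$ give (3). ∎

The next lemma is the iteration of Cohen and Peng [18] for $l_1$ Lewis weights.

**Lemma 3.2.** *Given $\rho>0$, one can find $\omega\in\mathbb R^J$ with*
$$\omega\ge e/N,\qquad\sigma_J(\omega/\rho_J^2)\le\omega,\qquad\|\omega\|_1\le17000q$$
*using $O(\log T)$ estimates (3).*

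*Proof.* Rescale so that $\rho=e$. Starting from $w_0=e$, iterate $w_{k+1}=\max\{\sqrt{w_k\tilde\sigma(w_k)},e/N\}$ on $J$. Put $\Delta_k=\|\log_2(w_{k+1}/w_k)\|_\infty$. Then $\Delta_0\le T$, and Lemma 3.1(b) and (3) give $\Delta_{k+1}\le\Delta_k/2+1$.

So $\Delta_k\le3$ for $k=\lceil\log_2T\rceil$. For $w=w_k$ it follows that
$$\ell(w)\le8w,\qquad w\le\max\{16\ell(w),8e/N\}.$$
Hence $\sigma(w)\le64w$ and $w\le256\sigma(w)+8e/N$. Take $\omega=64w$. ∎

### 3.2 Predictor step

**Lemma 3.3.** *Suppose that $\nu>\varepsilon$ and that each request in P2 is answered correctly. Then $(p^+,D^+)$ is prepared at level $\nu^+$.*

*Proof.* We first show that
$$\sigma(\hat D)\le\hat D\rho_T^2,\qquad\frac e{N\rho_T^2}\le\hat D\le2\sum_tD_t. \tag{9}$$
The lower bound on $\hat D$ follows from $\omega_t\ge e/N$ and $\delta_t,\rho_{t-1}\le\rho_T$.

Let $i\in I$. The upper bound on $\hat D_i$ holds by definition. For the score we use a telescoping argument, as in [19]. All $\omega_{t,i}$ lie in $[1/N,5]$ and $2^T>5N$, so $\omega_{t+1,i}\le2\omega_{t,i}$ for some $t\le T$. For this $t$ we have $\sigma_i(D_t)\le2D_{t,i}\delta_{t,i}^2$. Since $\hat D_I\ge2D_{t,I}$, Lemma 3.1 gives
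$$\frac{\sigma_i(\hat D)}{\hat D_i}\le\frac{\sigma_i(D_t)}{2D_{t,i}}\le\delta_{t,i}^2\le\rho_{T,i}^2.$$

Let $i\in J$. For every $t$ we have $\hat D\le\omega_t/\rho_{t-1}^2$ on $J$, so P1 gives
$$\ell_i(\hat D)\le\ell_i(\omega_t/\rho_{t-1}^2)\le\omega_{t,i}/\rho_{t-1,i}.$$
Minimizing over $t$ yields $\ell_i(\hat D)\le\hat D_i\rho_{T,i}$, which is the required bound on the score.

Moreover, $\delta_{t,i}\le\rho_{t-1,i}$ for some $t$. Otherwise $\rho_{t,i}$ would more than double in every round, and $\delta_{T,i}>2^{T-1}\nu/4\ge a$, which is impossible. For this $t$ we have $\hat D_i\le D_{t,i}$. This proves (9).

Let $\delta^+$ be the slack at the new level. By concavity, $\delta(p^+)\ge T^{-1}\sum_t\delta_t\ge\nu e/4$. Therefore
$$\delta^+(p^+)=\delta(p^+)-\tfrac\nu8e\ge\tfrac12\delta(p^+)>0,\qquad\rho_T\le2\sum_t\delta_t\le4T\delta^+(p^+).$$
Together with (9), this gives the first two conditions of (5).

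For $z\in Q$ we have $\|(z-u_t)/\delta_t\|_\infty\le8U$. Multiplying by the $l_1$ bound in (4),
$$\|z-u_t\|_{D_t}^2\le8U\big(25\|\omega_t\|_1+\lambda_t(z)\big).$$
This also applies to $z=p^+$, where $\lambda_t$ vanishes. By (9) and the triangle inequality,
$$\|z-p^+\|_{D^+}^2\le512T^2U\sum_t\big(50\|\omega_t\|_1+\lambda_t(z)\big).$$
Finally $\|\omega_t\|_1\le2^{15}q$, the new box lies in $Q$, and $U$ increases when $\nu$ decreases. The third condition of (5) follows. ∎

### 3.3 Corrector step

**Lemma 3.4.** *At every iteration,*
$$w_k\le w_{k+1}\le4w_k,\quad\sigma(w_k)\le w_k,\quad|g_k|\le\Lambda w_k,\quad|g_{k+1}|\le\tfrac32\Lambda w_k.$$

*Proof.* The two middle statements hold for $k=0$. Assume them for $k$. Since $\alpha\|r\|_\infty\le\Lambda$, the last statement follows. The doubling in C5 then gives $|g_{k+1}|\le\Lambda w_{k+1}$.

On $J$ we have $\ell(w_k)\le w_k$, and the second entry of the maximum in C5 lies between $2\ell(w_k)$ and $4\ell(w_k)$. Hence $w_{k+1}\le4w_k$, and
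$$\ell(w_{k+1})\le2\ell(w_k)\le w_{k+1}.$$
Thus $\sigma(w_{k+1})\le w_{k+1}$ on $J$. On $I$ the same inequality follows from Lemma 3.1(b). ∎

Let
$$X_k=\sum_{l<k}\sum_{i\in E_l}w_{l,i}$$
be the total weight added by doubling. The next lemma shows that the remaining increases in C5 add only a constant multiple of it.

**Lemma 3.5.** $\|w_k-w_0\|_1\le8X_k$.

*Proof.* For each $i$ whose weight has changed before iteration $k$, let $l<k$ be the last iteration that changed it. Put $i$ in $F_1$ if $i\in E_l$, and in $F_2$ otherwise. Then $F_2\subseteq J$, and Lemma 3.4 gives $\sum_{F_1}w_{k,i}\le4X_k$.

For $i\in F_2$ we have $w_{k,i}\le4\ell_i(w_l)\le4\ell_i(w_k)$, so $\sigma_i(w_k)\ge w_{k,i}/16$. By (8), $\sigma_i(w_0)\le w_{k,i}/32$ for all $i$. If $i\in J$ and its weight is unchanged, then its score has not decreased, by Lemma 3.1(b). Thus, for $i\in J$,
$$\sigma_i(w_k)-\sigma_i(w_0)\ge\begin{cases}w_{k,i}/32,&i\in F_2,\\-w_{k,i}/32,&i\in F_1,\\0,&\text{otherwise}.\end{cases}$$
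The left sides sum to zero by Lemma 3.1(a). Hence $\sum_{F_2}w_{k,i}\le\sum_{F_1}w_{k,i}\le4X_k$. ∎

For $z'\in B$ define the potential
$$\Phi(z,g,w)=\|z-z'\|_w^2+2\|g\|_{1/w}^2.$$
For $z'\in Q$ and $\zeta$ in the interior of $Q$, define
$$\Psi(\zeta,z')=\sum_i\omega_i\Big(\frac{\bar a_i-z_i'}{\bar a_i-\zeta_i}+\frac{\bar a_i+z_i'}{\bar a_i+\zeta_i}\Big).$$
This function is nonnegative and convex in $\zeta$. Direct calculation gives
$$\nabla\phi(\zeta)^\top(\zeta-z')=\Psi(\zeta,z')-2\Omega. \tag{10}$$
Call an iteration *short* if $\alpha<1$.

**Lemma 3.6.** *For each iteration there is a multiplier $\lambda_k$ such that, for all $z'\in B$,*
$$\Phi(z_{k+1},g_{k+1},w_k)\le\Phi(z_k,g_k,w_k)-\tfrac12\Lambda^2\,\mathbf 1_{\{\alpha_k<1\}}-2\eta\alpha_k\big(\Psi(\zeta_k,z')-2\Omega\big)+\alpha_k\lambda_k(z').$$

*Proof.* We drop the index $k$. The optimality condition in C1 and (10) give
$$\|\zeta-z'\|_w^2\le\|z-z'\|_w^2-2\eta\big(\Psi(\zeta,z')-2\Omega\big)-2g^\top r-2g^\top(u-z').$$
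Since $\zeta=u+r$,
$$\|u-z'\|_w^2=\|\zeta-z'\|_w^2-\|r\|_w^2-2(wr)^\top(u-z').$$
The optimality condition in C3 is $w(u-v)=\gamma+\kappa e_j$, where $\gamma\in\mathcal L^\perp$ and $\kappa(v_j-z_j')\ge0$ for all $z'\in B$. Hence
$$\|[v]_B-z'\|_w^2\le\|v-z'\|_w^2\le\|u-z'\|_w^2-\|u-v\|_w^2-2\gamma^\top(v-z').$$
Also,
$$2\|g+\tfrac12wr\|_{1/w}^2=2\|g\|_{1/w}^2+2g^\top r+\tfrac12\|r\|_w^2.$$

Put
$$\lambda_k(z')=2(g+wr+\gamma)^\top(z'-p),\qquad G=\tfrac12\|r\|_w^2+\|u-v\|_w^2.$$
The points $u,v,p$ lie in $\mathcal A$, and $g,wr,\gamma$ lie in $\mathcal L^\perp$. So $\lambda_k$ is a multiplier, and adding the four relations gives
$$\Phi([v]_B,g+\tfrac12wr,w)\le\Phi(z,g,w)-G-2\eta\big(\Psi(\zeta,z')-2\Omega\big)+\lambda_k(z').$$
Since $\Phi$ is convex in $(z,g)$, it remains to prove $\alpha G\ge\Lambda^2/2$ for a short iteration. In that case $|r_j|>\Lambda$ and $\alpha=\Lambda/|r_j|$.

**Case 1: $j\in J$.** Here $(wr)_J\in V_J$ by (2). Thus $w_j|r_j|\le\ell_j(w)\|wr\|_{1/w}\le w_j\|r\|_w$, and $G\ge r_j^2/2$.

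**Case 2: $j\in I$.** Both $\zeta_j$ and $v_j$ lie in an interval of length at most $4U\le\Lambda/4$. Thus $|u_j-v_j|\ge\frac34|r_j|$. Since $(u-v)_I\in V_I$ and $\sigma_j(w)\le w_j$, we have $\|u-v\|_w\ge|u_j-v_j|$. Again $G\ge r_j^2/2$.

In both cases $\alpha G\ge\Lambda|r_j|/2\ge\Lambda^2/2$. ∎

**Lemma 3.7.** *Let $S_k$ be the number of short iterations among the first $k$, and let $h_k=\sum_{l<k}\alpha_l$. There is a multiplier $\hat\lambda_k$ such that, for all $z'\in B$,*
$$\tfrac12\Lambda^2(S_k+X_k)+2\eta\sum_{l<k}\alpha_l\Psi(\zeta_l,z')\le R^2+4\eta\Omega h_k+\hat\lambda_k(z'). \tag{11}$$
*Consequently $S_k+X_k\le18R^2/\Lambda^2$, and the corrector stops after $O(T^2(qU)^{1/3}+TU)$ iterations.*

*Proof.* Consider the effect of the steps C5 on $\Phi$. Both $z_{l+1}$ and $z'$ lie in $B$. By Lemma 3.5, these steps therefore raise the first term of $\Phi$ by a total of at most
$$16U^2\|w_k-w_0\|_1\le128U^2X_k\le\tfrac12\Lambda^2X_k.$$
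They never raise a summand of the second term. For $i\in E_l$ the weight at least doubles, so that summand falls by at least $g_{l+1,i}^2/w_{l,i}\ge\Lambda^2w_{l,i}$. The net effect of all steps C5 is a decrease of at least $\Lambda^2X_k/2$.

Initially $\Phi\le\|p-z'\|_{w_0}^2$, which is bounded in (8). Summing Lemma 3.6 and using $\Phi\ge0$ proves (11), with $\hat\lambda_k=512\lambda+\sum_{l<k}\alpha_l\lambda_l$.

Now take $z'\in\mathcal A\cap B$. Up to and including termination we have $h_k\le H+1\le2H$, so the right side of (11) is at most $9R^2$. This bounds $S_k+X_k$. At most $H+1$ iterations are not short. The total is therefore at most
$$H+1+18R^2/\Lambda^2=O\big(T(U+R^{2/3})\big),$$
and $R^{2/3}=O(T(qU)^{1/3})$. ∎

**Lemma 3.8.** *The corrector produces a pair in $\mathcal N_1(\nu,\omega)$.*

*Proof.* Let $K$ be the number of iterations. Put $h=h_K\ge H$ and $\bar\zeta=h^{-1}\sum_k\alpha_k\zeta_k\in B$. Step C4 and summation by parts give
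$$h(\bar\zeta-\bar u)=2\sum_{k<K}\frac{g_{k+1}-g_k}{w_k}=\frac{2g_K}{w_K}+2\sum_{k<K}\frac{g_{k+1}}{w_k}\Big(e-\frac{w_k}{w_{k+1}}\Big).$$
By Lemma 3.4 and the inequality $1-1/t\le\ln t$, the $i$-th entry is at most $2\Lambda+3\Lambda\ln(w_{K,i}/w_{0,i})$ in absolute value. By (8) and Lemmas 3.5 and 3.7,
$$\frac{w_{K,i}}{w_{0,i}}\le1+8X_KNU^2\le1+\frac{144NU^2R^2}{\Lambda^2}\le1+NR^2.$$
Hence $\|\bar\zeta-\bar u\|_\infty\le\Lambda\Gamma/H=1/2$. Since $\bar a\pm\bar\zeta\ge e$, we obtain
$$\bar a\pm\bar u\ge\tfrac12(\bar a\pm\bar\zeta)\ge\tfrac12e. \tag{12}$$
In the original coordinates this gives $\delta(\bar u)\ge f/2\ge\nu e/4$. Also $\bar u\in\mathcal A$, as an average of points of $\mathcal A$.

Let $z\in Q$ and $z'=z/4+p/4+z^*/2$. By (7), $z'\in B$. Moreover $\bar a\pm z\le4(\bar a\pm z')$ and $\hat\lambda_K(z')=\hat\lambda_K(z)/4$. Using (12), the convexity of $\Psi$ and (11),
$$\Psi(\bar u,z)\le8\Psi(\bar\zeta,z')\le8\Big(\frac{R^2}{2\eta h}+2\Omega\Big)+\frac{\hat\lambda_K(z)}{\eta h}\le20\Omega+\frac{\hat\lambda_K(z)}{\eta h}.$$
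Each ratio $|z_i-\bar u_i|/(\bar a_i-|\bar u_i|)$ equals $|t-1|$, where $t\ge0$ is one of the two fractions in the $i$-th term of $\Psi(\bar u,z)$. The $l_1$-norm in (4) is therefore at most $\Omega+\Psi(\bar u,z)$. So (4) holds for $(\bar u,\hat\lambda_K/(\eta h))$. ∎

## 4 Complexity

Write
$$\mathcal C(q,\varepsilon)=(q/\varepsilon)^{1/3}+1/\varepsilon.$$
"With high probability" means with failure probability at most $(\varepsilon/2N)^C$, for any prescribed constant $C$. In all applications $n\le N\le2n$.

**Theorem 4.1.** *Under (2), Algorithm 1 solves the box problem with high probability, using $O(\mathcal C(q,\varepsilon)T^5)$ solves.*

*Proof.* Suppose that all estimates satisfy (3). By Remark 1 and Lemmas 3.3 and 3.8, every pass ends with a prepared pair. In particular, the output lies in $\mathcal A$ and has $l_\infty$-norm at most $1+\varepsilon$.

There are $O(T)$ passes, each with at most $T$ calls to the corrector. By Lemma 3.7, each call takes $O(T^2\mathcal C(q,\varepsilon))$ iterations. Each iteration uses at most two solves and one estimate, and an estimate costs $O(T)$ solves. The estimates in P1 and P3 fit within the same bound.

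Use fresh randomness for each estimate. Up to the first incorrect one, the number of estimates is $2^{O(T)}$. Lemma 3.1(c) and a union bound complete the proof. ∎

**Theorem 4.2.** *Suppose that $A$ has rank $m$, with $1\le m<n$, and that $(P)$ and $(D)$ have optimal solutions with $\|(x^*,s^*)\|_\infty\le\chi$ for a known $\chi>0$. Let $d=\min\{m,n-m\}$. With high probability, an $\varepsilon$-solution can be computed using*
$$O\Big(\big((d/\varepsilon)^{1/3}+1/\varepsilon\big)\log^5(2n/\varepsilon)\Big)$$
*systems with matrices $A\Theta A^\top$. For $\varepsilon\ge d^{-1/2}$ this number is $\tilde O((d/\varepsilon)^{1/3})$.*

*Proof.* Compute $x^a$ with $Ax^a=b$, and let
$$\mathcal S=\{(x,s):Ax=b,\ s\in c+\operatorname{range}A^\top,\ c^\top x+(x^a)^\top s=c^\top x^a\}.$$
Given the first two conditions, the third is equivalent to $x^\top s=0$. So $(x^*,s^*)\in\mathcal S$, and $\mathcal A=(2/\chi)\mathcal S-e$ is an instance of the box problem with $N=2n$. Here
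$$\mathcal L\subseteq\ker A\times\operatorname{range}A^\top,\qquad\mathcal L^\perp=(\operatorname{range}A^\top\times\ker A)+\mathbb R(c,x^a).$$
Each of the following choices satisfies (2):

- $I$ is the $s$-block and $J$ the $x$-block, with $V_I=\operatorname{range}A^\top$ and $V_J=\operatorname{range}A^\top+\mathbb Rc$.
- $I$ is the $x$-block and $J$ the $s$-block, with $V_I=\ker A$ and $V_J=\ker A+\mathbb Rx^a$.

One of them has $q\le2d+1$. A weighted projection onto a translate of $\ker A$ or $\operatorname{range}A^\top$ is one system with a matrix $A\Theta A^\top$. Adding one equation or one spanning vector is a rank-one correction. So each solve costs $O(1)$ such systems.

Apply Theorem 4.1 with accuracy $\theta=\varepsilon/2$. This gives $(\hat x,\hat s)\in\mathcal S$ with all entries in $[-\theta\chi/2,(1+\theta/2)\chi]$. Write $\hat s=c-A^\top\hat y$, and put
$$(x,y,s)=(1-\theta)(\hat x,\hat y,\hat s)+\theta(x_0,y_0,s_0).$$
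Then $x,s\ge\theta\chi e/2>0$, and both residual equations in (1) hold. Since $\hat x^\top\hat s=0$,
$$x^\top s=\theta(1-\theta)\chi e^\top(\hat x+\hat s)+\theta^2n\chi^2\le\theta\big((1-\theta)(2+\theta)+\theta\big)n\chi^2\le\varepsilon x_0^\top s_0.\qquad∎$$

The remaining work, per system, is $O(1)$ products with $A$ or $A^\top$ and $O(n)$ scalar operations. Here a Gaussian sample or the solution of a scalar cubic counts as one operation.

## 5 Performance on Regression Problems

**Theorem 5.1.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $1\le m<n$. With high probability, a feasible point with objective value within a factor $1+\varepsilon$ of the optimum can be found for each of*
$$\text{(i) }\min_y\|A^\top y-c\|_\infty,\qquad\text{(ii) }\min_{Ax=b}\|x\|_\infty,\qquad\text{(iii) }\min_y\|A^\top y-c\|_1,$$
*using $O(\mathcal C(m,\varepsilon)\log^6(2n/\varepsilon))$ systems with matrices $A\Theta A^\top$. No bound on an optimal solution is required.*

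*Proof.* Problems (i) and (ii) minimize $\|z\|_\infty$ over an affine space $\mathcal A$. For (i) take $J=\emptyset$ and $V_I=\operatorname{range}A^\top$. For (ii) take $I=\emptyset$ and $V_J=\operatorname{range}A^\top$. In both cases $q=m$.

Let $p$ be the point of $\mathcal A$ of least Euclidean norm. If $p=0$ we are done. Otherwise the optimum lies in $[\|p\|_2/\sqrt n,\|p\|_2]$. Cover this interval by a geometric grid of ratio $1+\varepsilon/3$.

For a grid value $\kappa$, run Algorithm 1 on $\mathcal A/\kappa$ with accuracy $\varepsilon/3$. Declare failure if an operation is undefined, if the bound of Theorem 4.1 is exceeded, or if the output has $l_\infty$-norm above $1+\varepsilon/3$. With high probability, failure occurs only when $\kappa$ is below the optimum. Bisection therefore finds, in $O(\log(2n/\varepsilon))$ runs, a point within a factor $(1+\varepsilon/3)^2\le1+\varepsilon$ of the optimum.

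For (iii), least squares gives an exact solution if $c\in\operatorname{range}A^\top$. Otherwise append the row $-c^\top$ to $A$, obtaining a matrix $\bar A$ of full row rank. Let $\varepsilon'=\varepsilon/200$. By the method for (ii), we find a positive multiple $\bar b$ of $e_{m+1}$ such that
$$(1+\varepsilon')^{-1}\le\min\{\|x\|_\infty:\bar Ax=\bar b\}\le1. \tag{13}$$
Up to a positive factor, (iii) is the problem of minimizing $\|\bar A^\top\bar y\|_1/\bar b^\top\bar y$ subject to $\bar b^\top\bar y>0$. By (13) and Hölder's inequality, this ratio is always at least $1$.

Consider the box problem in dimension $N=n+1$ with
$$\mathcal A=\{(x,t):\bar Ax=(1+\varepsilon(1+t))\bar b\}.$$
By (13), it has a point of norm at most $1$ with $t=-1$. Take $I=\emptyset$ and $V_J=\mathcal L^\perp$, so $q=m+1$. Run Algorithm 1 to a level $\nu\le\varepsilon'$. Then call the corrector once more with $\omega=e_N$, obtaining $(u,\lambda)\in\mathcal N_1(\nu,e_N)$.

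Since $\|u\|_\infty\le1+\varepsilon'$, (13) gives $1+\varepsilon(1+u_N)\le(1+\varepsilon')^2$. Hence $u_N\le-197/200$ and $\delta_N(u)\le1/50$. At any point $z=(x,0)$ with $\|x\|_\infty\le1$, the $l_1$-norm in (4) is thus at least $49$. It follows that $\lambda(x,0)>0$.

As a multiplier, $\lambda$ has the form
$$\lambda(x,t)=\bar y^\top\big((1+\varepsilon(1+t))\bar b-\bar Ax\big),$$
and one solve recovers $\bar y$. Minimizing $\lambda(x,0)$ over $\|x\|_\infty\le1$ gives
$$\|\bar A^\top\bar y\|_1<(1+\varepsilon)\bar b^\top\bar y,$$
as required. The added row and column are handled by block elimination and a rank-one update, so each solve again costs $O(1)$ systems with matrices $A\Theta A^\top$. ∎

Table 1 lists the earlier cube-root bounds known to us. The bound $\tilde O(\sqrt m)$ of [6] also applies to every row.

*Table 1: Numbers of linear systems, with logarithms omitted, for $m\le n/2$ and $\varepsilon\ge m^{-1/2}$*

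| Problem | Earlier cube-root bound | This paper |
|---|---|---|
| $\varepsilon$-solution of LP | $n^{1/3}\varepsilon^{-2/3}$, by [10] and the reduction in Theorem 4.2 | $(m/\varepsilon)^{1/3}$ |
| $l_\infty$ regression | $m^{1/3}\varepsilon^{-2/3}$ [11] | $(m/\varepsilon)^{1/3}$ |
| Minimum $l_\infty$-norm solution | $n^{1/3}\varepsilon^{-2/3}$ [10] | $(m/\varepsilon)^{1/3}$ |
| $l_1$ regression | $\min\{n,m/\varepsilon^2\}^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2}$, by [9] and the sampling of [18] | $(m/\varepsilon)^{1/3}$ |

For example, at $\varepsilon=m^{-1/4}$ none of the earlier bounds is below $m^{1/2}$, while the new bound is $m^{5/12}$.

## 6 Conclusion

Given a bound on an optimal pair, the stopping test of infeasible IPMs can be met with high probability using $\tilde O((d/\varepsilon)^{1/3})$ systems of normal equations, for every $\varepsilon\ge d^{-1/2}$. The larger dimension enters this count only through logarithms.

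The bound is polynomial in $1/\varepsilon$, so it does not improve the complexity of solving an LP exactly. For $\varepsilon<d^{-1/2}$ the bound of [6] remains better. We have not optimized the constants or tested the method numerically, and we do not prove that the exponent $1/3$ is optimal.
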